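\documentclass{article}
\usepackage{times}
\usepackage{hyperref}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\renewcommand{\eqref}[1]{Equation~(\ref{#1})}
\newcommand{\secref}[1]{Section~\ref{#1}}
\newcommand{\appref}[1]{Appendix~\ref{#1}}
\newcommand{\thmref}[1]{Theorem~\ref{#1}}
\newcommand{\lemref}[1]{Lemma~\ref{#1}}
\newcommand{\algref}[1]{Algorithm~\ref{#1}}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\inner}[1]{\langle #1 \rangle}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\gr}{\mathrm{gr}}
\newcommand{\size}{\mathrm{size}}
\newcommand{\cond}{\mathrm{cond}}
\newcommand{\snorm}[1]{\| #1\|_{\mathrm{sp}}}

\title{Optimal Conditioning Using Integer Sketches:\\ Every Spectrum, Random Eigenvectors}
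\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A conditioner for Stochastic Gradient Descent (SGD) should reduce the number of iterations and be cheap to apply. Gonen and Shalev-Shwartz proposed a multiple of the identity plus a low-rank matrix. We prove that when the eigenvectors of the $n \times n$ correlation matrix are uniformly random, this form is optimal for every spectrum among all fixed linear conditioners. With probability at least $1-e^{-n}$, every conditioner that can be applied with $s \ge n$ arithmetic operations is matched, within a factor $1+\epsilon$, by one of this form that needs $O(s/\epsilon)$ operations. This holds simultaneously for the SGD bound, the condition number and the average condition number. The matching conditioner is built from vectors of small integers, together with a few real vectors, which lets its rank exceed $s/n$ by a factor $\log n$. We obtain explicit formulas for the tradeoff between cost and quality, tight up to absolute constants in both. For arbitrary data whose features are randomly mixed at relative strength $\delta \in [1/n,1]$, we show that no conditioner of comparable cost improves on our SGD bound by more than a factor $O(1/\delta)$.
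\end{abstract}

\section{Introduction} \label{sec:intro}
Our starting point is the problem
\begin{equation} \label{eqn:problem}
\min_{W \in \reals^{p \times n}} L(W) := \frac{1}{m} \sum_{i=1}^m \ell_i(W x_i) ~,
\end{equation}
in which $x_1,\ldots,x_m \in \reals^n$ and each $\ell_i : \reals^p \to \reals$ is convex and $\rho$-Lipschitz. Let $C = \frac1m \sum_i x_i x_i^\top$ have eigenvalues $\lambda_1 \ge \dots \ge \lambda_n$ and orthonormal eigenvectors $u_1,\ldots,u_n$. The Conditioned SGD algorithm of Gonen and Shalev-Shwartz \cite{GS} fixes a positive definite matrix $A$, called the conditioner, starts from $W_1=0$, and repeats
\begin{equation} \label{eqn:update}
W_{t+1} = W_t - \eta \, \nabla \ell_i(W_t x_i) \, (A^{-1} x_i)^\top
\end{equation}
with a uniformly random index $i$. After $T$ steps with the best $\eta$, its error relative to any matrix of spectral norm at most $\sigma$ is at most $\sigma \rho\, \Gamma(A)/\sqrt{T}$, where
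\[
\Gamma(A) = \sqrt{\tr(A)\, \tr(A^{-1} C)} ~.
\]
The smallest possible value, $\tr(C^{1/2})$, is attained by $A = C^{1/2}$, at a cost of order $n^2$ operations per step. To save time, \cite{GS} uses
\begin{equation} \label{eqn:sketched}
A = Q B Q^\top + a (I - Q Q^\top), \qquad Q \in \reals^{n \times k},~ Q^\top Q = I,~ B \succ 0,~ a > 0 ~.
\end{equation}
We call any matrix of this form a \emph{sketched conditioner of rank $k$}, regardless of how $Q$ was found. It can be applied with $O(nk)$ operations, and a suitable choice gives
\begin{equation} \label{eqn:GS}
\Gamma(A) \le \sum_{i \le k} \sqrt{\lambda_i} + \sqrt{(n-k) \textstyle\sum_{i>k} \lambda_i} ~.
\end{equation}

Is this the best use of $nk$ operations? The same budget could pay for a sparse factorization, a Kronecker product, a hierarchical matrix, a product of fast transforms, or a structure that nobody has tried yet. Any of these might remove the second term of \eqref{eqn:GS}, and with it the need for a quickly decaying spectrum. For special eigenvectors this does happen: if $C$ is diagonal, then $C^{-1/2}$ costs only $n$ operations. We determine the best possible performance for every spectrum and the worst eigenvectors, and we show that uniformly random eigenvectors are as hard as the worst ones, up to constants.

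The answer rests on a single quantity. Suppose that a conditioner rescales the direction $u_i$ by a factor $e^{\xi_i}$ relative to a common baseline. Define the \emph{graded rank}
\begin{equation} \label{eqn:gr}
\gr(\xi) = \sum_{i=1}^n \min\left\{ 1, \frac{|\xi_i|}{\log n} \right\} ~.
\end{equation}
We prove two facts about it. First, for random eigenvectors, every conditioner that can be applied with $nk$ operations is dominated by a rescaling of graded rank $O(k)$. The conditioner may depend on $C$ in any way, and its coefficients may be arbitrary real numbers. Second, for any eigenvectors, every rescaling of graded rank $k \ge 1$ is approximated by a sketched conditioner that can be applied with $O(nk)$ operations.

It follows that, for random eigenvectors, the best value of $\Gamma$ at cost $nk$ is
\[
\tr(C^{1/2}) + \sqrt{n \, \cT_k} ~, \qquad \text{where} \quad \cT_k = \inf \Big\{ \sum_{i=1}^n \lambda_i e^{-\xi_i} ~:~ \xi \ge 0,~ \gr(\xi) \le k \Big\} ~,
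\]
up to constant factors in the value and in $k$. Thus the form in \eqref{eqn:sketched} is the right one, and the dependence on spectral decay is unavoidable. The usual implementation, however, can lose a factor $\log n$ in the rank. For example, let $\lambda_i = i^{-\alpha}$ with $1<\alpha<2$ and $k \log n \ll n$. Then \eqref{eqn:GS} gives $\Gamma^2$ of order $n k^{1-\alpha}$, while the optimum at the same order of cost is $n (k \log n)^{1-\alpha}$. The two facts are not specific to SGD. They also determine the number of operations needed to reach any given condition number.

The lower bound does not follow from counting parameters, because a conditioner only has to be a rough approximation. Nor can we discretize the cheap conditioners directly, because they may be arbitrarily ill-conditioned. We first clip their spectra by a rational function, which produces a set with a small net. An exact identity from integral geometry then shows that a fixed matrix gains a total factor $e^{K}$ on the eigenvectors of $C$ with probability at most $2^n e^{-nK/2}$. Informally, rescaling one direction by $e^{\xi}$ takes either order $n|\xi|$ bits or order $n$ real numbers. One operation holds order $\log n$ bits in its wiring and two real numbers in its coefficients, which explains \eqref{eqn:gr}.

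After reviewing related work, we state the main theorem and the resulting tradeoffs in \secref{sec:main}. \secref{sec:ext} treats perturbations of arbitrary data, as well as nonlinear conditioners of bounded bit length. All proofs are in \appref{app:proofs}.

\subsection{Related work} \label{sec:related}
Conditioners of the form given in \eqref{eqn:sketched} have since been used for variance-reduced methods \cite{GOS}, for conjugate gradients \cite{FTU}, for adaptive gradient methods \cite{sketchy}, and inside multi-level linear solvers \cite{DMY}. The conditioner $C^{1/2}$ is closely related to the one-sided variant \cite{xie} of Shampoo \cite{shampoo}.

The optimality results that we know of compare conditioners within one prescribed family. The best low-rank correction has been identified for several criteria \cite{FTU,BA}, and the best diagonal conditioner can be computed \cite{qu}. Closest to our question is \cite{rank}, which determines how large the rank must be for sample-optimal least squares with momentum under power-law assumptions. There the conditioner is assumed to be a multiple of the identity plus a low-rank matrix. We compare this family with all conditioners of the same cost, and we make no assumption on the spectrum.

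Lower bounds against general representations are known at the dense end of the tradeoff. Multiplying exactly by a generic matrix takes $\Omega(n^2)$ operations \cite[Chapter 13]{BCS}, and approximating a general positive semidefinite quadratic form takes $\Omega(n^2)$ bits \cite{andoni}. These results do not say what a smaller budget achieves on a given spectrum. We are not aware of an earlier result that does.

Several of our tools are classical. The sign-pattern bound is due to Warren \cite{warren}, and its use for programs with real parameters follows Goldberg and Jerrum \cite{GJ}. The integral identity is due to Furstenberg and Tzkoni \cite{FT}. Saving a logarithmic factor by tabulating partial sums goes back to Lupanov \cite{lupanov}; see also \cite{pippenger,mailman}. Giving more precision to more important singular vectors is the idea of mixed-precision low-rank approximation \cite{amestoy}. Without the cap in \eqref{eqn:gr}, the quantity $\cT_k$ is the reverse water-filling formula for a Gaussian source \cite{CT}.

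\section{Conditioning at a Given Cost} \label{sec:main}
Throughout, $n \ge 8$, $C \ne 0$, logarithms are natural, and $\log_+ x = \max\{0,\log x\}$. The letter $c$ denotes an absolute constant that may change between statements. By a \emph{random basis} we mean the columns of a Haar-distributed orthogonal matrix.

A \emph{linear circuit} is a sequence of gates. Each gate computes $\alpha y + \beta y'$, where $y,y'$ are inputs or earlier gates and $\alpha,\beta$ are arbitrary real constants. Each output is a designated gate or input. We let $\size(A)$ be the least number of gates needed to compute $x \mapsto A^{-1}x$. Thus $\size(A) \le n^2$, and a step of \eqref{eqn:update} costs $O(np + \size(A))$ operations besides evaluating $\nabla \ell_i$. Nonlinear gates do not help in computing this map. If a program computes $A^{-1}x$ exactly on an open set of inputs using the same $s$ differentiable binary operations, then differentiating at one point gives a linear circuit with $s$ gates.

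We first check that $\Gamma(A)$ governs the behavior of the iterates and is not an artifact of the analysis. Let $\mathrm{Err}(A,\eta,T)$ be the supremum of
\[
\bE\Big[ \frac1T \sum_{t=1}^T L(W_t) \Big] - \min_{\snorm{W} \le \sigma} L(W)
\]
over convex $\rho$-Lipschitz losses and choices of subgradients. The upper bound below is from \cite{GS}.

\begin{lemma} \label{lem:sgd}
For every $A \succ 0$ we have $\inf_{\eta>0} \mathrm{Err}(A,\eta,T) \le \sigma\rho\,\Gamma(A)/\sqrt{T}$. If $C \succ 0$, $p \ge n$, and $T$ is large enough in terms of $A$ and the data, then $\inf_{\eta>0} \mathrm{Err}(A,\eta,T) \ge \sigma\rho\,\Gamma(A)/(3\sqrt{T})$.
\end{lemma}

Other algorithms lead to other criteria, and we treat them together. Given the basis $u_1,\ldots,u_n$, a \emph{conditioning measure} is a function
\[
\Psi(A) = \| D A D \|' \cdot \| E A^{-1} E \|'' ~,
\]
where $D$ and $E$ are diagonal in this basis and $\|\cdot\|'$, $\|\cdot\|''$ are unitarily invariant norms. The main examples all have $E = C^{1/2}$.
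\begin{enumerate}
\item With $D=I$ and two trace norms we get $\Gamma(A)^2$.
\item With $D = C^{-1/2}$ and two spectral norms we get the condition number $\cond(A^{-1}C) = \lambda_{\max}(A^{-1}C)/\lambda_{\min}(A^{-1}C)$.
\item With $D = C^{-1/2}$, the spectral norm first and the trace norm second, we get the average condition number $\tr(A^{-1}C)/\lambda_{\min}(A^{-1}C)$ used in \cite{GOS}.
\end{enumerate}
Our main result is the following.

\begin{theorem} \label{thm:main}
Let $u_1,\ldots,u_n$ be a random basis. With probability at least $1-e^{-n}$, the following holds for all integers $k \ge 1$, all $\epsilon \in (0,1]$ and all $A \succ 0$ with $\size(A) \le nk$. There is a sketched conditioner $\tilde{A}$, of rank at most $ck \log n/\epsilon$ and size at most $cnk/\epsilon$, such that
\[
\Psi(\tilde{A}) \le (1+\epsilon)\, \Psi(A)
\]
for every conditioning measure $\Psi$.
\end{theorem}

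The eigenvalues of $C$ do not appear in the statement, so one $\tilde{A}$ works for all spectra at once. The proof passes through the rescalings
\[
A_{\tau,\xi} = \tau \sum_{i=1}^n e^{\xi_i} u_i u_i^\top ~, \qquad \tau>0,~ \xi \in \reals^n ~.
\]
The next two subsections describe its two halves.

\subsection{Cheap conditioners have small graded rank} \label{sec:lower}
The lower bound uses only the fact that cheap conditioners have short algebraic descriptions. We say that a family $\cF$ of positive definite matrices has \emph{description length at most $h$} if $\{A^{-1} : A \in \cF\}$ is covered by $J$ sets of the form
\[
\{ P(\theta)/q(\theta) ~:~ \theta \in \reals^d,~ q(\theta) \ne 0 \} ~,
\]
where $q$ and the entries of the matrix $P$ are polynomials of degree at most $\Delta$, with $\Delta \ge 1$, and
\[
\log J + (d+1) \log (n \Delta) \le h ~.
\]
For $n \le s \le n^2$, circuits with $s$ gates have at most $(n+s)^{2s+n} \le n^{9s}$ wirings, and each wiring has $d = 2s$ and $\Delta = s$. Hence, for $1 \le k \le n$,
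\begin{equation} \label{eqn:Fk}
\cF_k = \{A \succ 0 : \size(A) \le nk\} \quad \text{has description length at most} \quad h_k = 18\, nk \log n ~.
\end{equation}
The definition also covers families that have few parameters but may be expensive to apply. For example, by Cramer's rule, the matrices $A \succ 0$ with $s$ nonzero entries have description length $O(s \log n)$.

To discretize such a family we use the clipping function
\[
\phi(x) = \frac{Nx+1}{x+N} ~, \qquad N = n^6 ~.
\]
It is increasing and concave, maps $(0,\infty)$ onto $(1/N,N)$, and satisfies $\phi(1/x) = 1/\phi(x)$. For each $A \succ 0$ there is therefore a unique $\tau = \tau(A) > 0$ for which the matrix
\[
Y(A) = \phi(\tau A^{-1})
\]
has determinant one.

\begin{lemma} \label{lem:net}
If $\cF$ has description length at most $h$, then there is a set $\cN$ of at most $e^{20h}$ positive definite matrices of determinant one with the following property. For every $A \in \cF$ some $Y' \in \cN$ satisfies $e^{-1/n}\, Y' \preceq Y(A) \preceq e^{1/n}\, Y'$.
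\end{lemma}

A single matrix of determinant one is very unlikely to be small on many vectors of a random basis.

\begin{lemma} \label{lem:small}
Let $Y \succ 0$ have determinant one, let $u_1,\ldots,u_n$ be a random basis, and put $S(Y) = \sum_i \log_+ \big(1/(u_i^\top Y u_i)\big)$. Then $\bE\, e^{n S(Y)/2} \le 2^n$.
\end{lemma}

Together, the two lemmas give the first half of \thmref{thm:main}.

\begin{theorem} \label{thm:lower}
Fix a family $\cF$ of description length at most $h$, and let $u_1,\ldots,u_n$ be a random basis. With probability at least $1-e^{-n-h}$, for every $A \in \cF$ there are $0<\tau \le \tr(A)/n$ and $\xi \in \reals^n$ such that
\[
\gr(\xi) \le \frac{168\,h + 20\,n}{n \log n} \qquad \text{and} \qquad \frac{1}{u_i^\top A^{-1} u_i} \le \tau e^{\xi_i} \le u_i^\top A u_i \quad \text{for all } i ~.
\]
In particular, $\Psi(A_{\tau,\xi}) \le \Psi(A)$ for every conditioning measure $\Psi$.
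\end{theorem}

\subsection{Low-rank conditioning via integer sketches} \label{sec:upper}
A vector $\xi$ of graded rank $k$ may have $k \log n$ entries of constant size, and applying the corresponding eigenvectors one by one would take $nk \log n$ operations. We avoid this by using vectors of small integers, which can be applied $\log n$ at a time.

\begin{lemma} \label{lem:integer}
Let $Z \in \mathbb{Z}^{n \times r}$ satisfy $\sum_{i,j} |Z_{ij}| = O(nr)$. Then both $Z$ and $Z^\top$ can be applied by linear circuits with $O(n + nr/\log n)$ gates.
\end{lemma}

Coarse rounding is harmful when a direction is rescaled by a large factor, since the rounding error is magnified as well. \algref{alg:integer} therefore proceeds in small steps. Each step rounds the directions that still need correction and rescales them slightly, and later steps repair the errors of earlier ones. The absolute constant $c_1$ is fixed in the proof.

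\begin{algorithm}
\caption{Integer Sketching: Preprocessing}
\label{alg:integer}
\begin{algorithmic}
\STATE \textbf{Input:} an orthonormal basis $u_1,\ldots,u_n$, $\tau>0$, $\xi \in \reals^n$ ~~,~~ \textbf{Parameter:} $\epsilon \in (0,1]$
\STATE Set $P = I + \sum_{i :\, |\xi_i| \ge \log n} (e^{-\xi_i/2}-1)\, u_i u_i^\top$
\WHILE{$X = A_{1,\xi}^{1/2} P$ has a singular value outside $[e^{-\epsilon/2}, e^{\epsilon/2}]$}
\STATE Let the columns of $V$ be the right singular vectors of all such singular values
\STATE Let $\Sigma$ be diagonal, with $e^{-\epsilon/2}-1$ for each large value and $e^{\epsilon/2}-1$ for each small one
\STATE Round each entry of $c_1 \sqrt{n}\, V$ up or down, to get an integer matrix $Z$ for which $\tilde{V} = Z/(c_1\sqrt{n})$ satisfies $\snorm{\tilde{V}-V} \le 1/200$
\STATE Update $P \leftarrow P\,(I + \tilde{V} \Sigma \tilde{V}^\top)$
\ENDWHILE
\STATE \textbf{Output:} $\tilde{A}^{-1} = \tau^{-1} P P^\top$, in factored form
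\end{algorithmic}
\end{algorithm}

\begin{theorem} \label{thm:upper}
For every orthonormal basis, \algref{alg:integer} terminates and returns a sketched conditioner $\tilde{A}$ of rank at most $3\,\gr(\xi) \log n/\epsilon$ such that
\[
e^{-\epsilon} A_{\tau,\xi} \preceq \tilde{A} \preceq e^{\epsilon} A_{\tau,\xi} \qquad \text{and} \qquad \size(\tilde{A}) \le c\, n \left( 1 + \frac{\gr(\xi)}{\epsilon} \right) ~.
\]
\end{theorem}

\subsection{The optimal tradeoffs} \label{sec:tradeoffs}
The last two theorems reduce the search for the best circuit to a search over $n$ scalars. For SGD the result is expressed by the quantity $\cT_k$ from \secref{sec:intro}.

\begin{theorem} \label{thm:sgd}
For every $C$ and every integer $k \ge 1$ there is a sketched conditioner $\tilde{A}$ of size at most $cnk$ with
\[
\Gamma(\tilde{A}) \le 2 \left( \tr(C^{1/2}) + \sqrt{n\, \cT_k} \right) ~.
\]
If the eigenvectors of $C$ form a random basis, then with probability at least $1-e^{-n}$, for all integers $k \ge 1$ and all $A \succ 0$ of size at most $nk$,
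\[
\Gamma(A) \ge \max \left\{ \tr(C^{1/2}),~ \sqrt{n\, \cT_{ck}} \right\} ~.
\]
\end{theorem}

If $\gr(\xi) \le k$, then at most $k \log n$ entries of $\xi$ exceed one. Hence
\[
e^{-1} \sum_{i > k \log n} \lambda_i ~\le~ \cT_k ~\le~ \sum_{i>k} \lambda_i ~.
\]
So, for random eigenvectors, the right side of \eqref{eqn:GS} at rank $O(k \log n)$ is at most $3\,\Gamma(A)$ for every $A$ of size $nk$. For $\lambda_i = i^{-\alpha}$, the choice $\xi_i = \alpha \log_+ (j/i)$ with $j = k \log n/\alpha$ has graded rank at most $k$. It attains the order of the left side, which gives the example in \secref{sec:intro}.

We turn to the condition number. Let $C \succ 0$ and $\kappa \ge 1$. For $\mu>0$, let $d_i(\mu)$ be the distance from $\log \lambda_i$ to the interval $[\log \mu, \log (\kappa\mu)]$, and define
\[
r_\kappa = \min_{\mu>0} \sum_{i=1}^n \min \left\{ 1, \frac{d_i(\mu)}{\log n} \right\} ~.
\]

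\begin{theorem} \label{thm:cond}
For every $C \succ 0$ and $\kappa \ge 1$ there is a sketched conditioner $\tilde{A}$ with $\cond(\tilde{A}^{-1}C) \le 2\kappa$ and $\size(\tilde{A}) \le cn(1+r_\kappa)$. If the eigenvectors of $C$ form a random basis, then with probability at least $1-e^{-n}$, for all $\kappa \ge 1$, every $A \succ 0$ with $\cond(A^{-1}C) \le \kappa$ satisfies
\[
n + \size(A) \ge n\, r_\kappa / c ~.
\]
\end{theorem}

\section{Structured Data and Nonlinear Conditioners} \label{sec:ext}
The eigenvectors of real data may be close to a structured basis, which a cheap conditioner could exploit. We show that the gain for SGD is limited by the accuracy of that structure. Take any data set and replace each example $x$ by $Rx$, where
\[
R = I + \delta\, G/\sqrt{n}
\]
and $G$ is a single $n \times n$ matrix of independent standard Gaussian entries.

\begin{theorem} \label{thm:smooth}
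Let $C_0 \succeq 0$ be any nonzero matrix, let $1/n \le \delta \le 1$, and let $C = R C_0 R^\top$. With probability at least $1-e^{-n}$, for all integers $k \ge 1$ and all $A \succ 0$ of size at most $nk$,
\[
\Gamma(A) \ge \max \left\{ \tr(C^{1/2}),~ \frac{\delta}{12} \sqrt{n\, \cT_{ck}} \right\} ~,
\]
where $\Gamma$ and $\cT$ refer to $C$. In particular, some sketched conditioner $\tilde{A}$ of size $O(nk)$ has $\Gamma(\tilde{A}) \le (26/\delta)\, \Gamma(A)$.
\end{theorem}

The order $1/\delta$ is sharp. Let $\delta \le 1/8$, and let $C_0$ project onto $\delta^2 n$ coordinates, where $\delta^2 n \gg k \log n$. The diagonal conditioner with entries $\sqrt{C_{ii}}$ has $\bE\,\Gamma = O(\delta^2 n)$. In contrast, with high probability every sketched conditioner of rank $O(k\log n)$ has $\Gamma = \Omega(\delta n)$.

Next we count bits instead of operations. This lets us include nonlinear conditioners, such as a trained network that maps a gradient to a search direction. Say that a map $f:\reals^n \to \reals^n$ has \emph{quality $\kappa$} for $C \succ 0$ if for every $g \ne 0$ the vector $y = f(g)$ is nonzero and
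\[
\kappa \inner{g,y}^2 \ge (g^\top C^{-1} g)(y^\top C y) ~.
\]
This means that on a quadratic with Hessian $C$ and current gradient $g$, a line search along $y$ removes at least a $1/\kappa$ fraction of the error. The map $g \mapsto A^{-1}g$ has quality $\cond(A^{-1}C)$. The relevant quantity is now the uncapped sum $\beta_\kappa = \min_{\mu>0} \sum_i d_i(\mu)$.

\begin{theorem} \label{thm:bits}
Fix $\kappa \ge 1$ and a positive spectrum $\lambda_1,\ldots,\lambda_n$.
\begin{enumerate}
\item There is a list of at most $2^{cn(1+\beta_\kappa)}$ sketched conditioners such that every $C$ with this spectrum has $\cond(A^{-1}C) \le 2\kappa$ for some $A$ in the list.
\item Fix a list of $2^b$ conditioners with $b < n(\beta_\kappa/4-2)$. For random eigenvectors, the probability that one of them has $\cond(A^{-1}C) \le \kappa$ is at most $e^{-n}$.
\item Fix a list of $2^b$ arbitrary maps with $b < n(\beta_{16\kappa^2}/4-2)$. For random eigenvectors, the probability that one of them has quality $\kappa$ is at most $e^{-n}$.
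\end{enumerate}
\end{theorem}

\paragraph{Scope.} We count the operations needed to apply a conditioner in exact arithmetic, and we do not optimize the time needed to construct it. The lower bounds concern one fixed conditioner that does not consult the data when it is applied. They do not rule out gains from changing the conditioner between steps or from sharing one application among many examples. Our measures also do not capture the benefit that conjugate gradients draw from clustered eigenvalues.

\newpage
\appendix

\section{Deferred Proofs} \label{app:proofs}

\begin{proof} \textbf{(of \lemref{lem:sgd})}
Write $\|W\|_A^2 = \tr(WAW^\top)$. If step $t$ uses the example $x$ and the subgradient $g$, then for every $W$,
\[
\|W_{t+1}-W\|_A^2 = \|W_t-W\|_A^2 - 2\eta \inner{g,(W_t-W)x} + \eta^2 \|g\|^2\, x^\top A^{-1} x ~.
\]
Taking expectations, summing over $t$ and using convexity gives
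\[
\mathrm{Err}(A,\eta,T) \le \frac{\sigma^2 \tr(A)}{2\eta T} + \frac{\eta\rho^2}{2} \tr(A^{-1}C) ~.
\]
At $\eta^\star = (\sigma/\rho) \sqrt{\tr(A)/(T\, \tr(A^{-1}C))}$ both terms equal $\sigma\rho\,\Gamma(A)/(2\sqrt{T})$. This proves the upper bound. For the lower bound we use only the first $n$ outputs, so we may assume $p=n$.

Suppose that $\eta \le \eta^\star$. Put $\gamma = \sigma/(\eta^\star T)$ and $\ell_i(y) = -\gamma \inner{AC^{-1}x_i, y}$. Since $\gamma \to 0$ as $T \to \infty$, these losses are $\rho$-Lipschitz for large $T$. We have $L(W) = -\gamma\, \tr(AW)$ and $\bE W_t = (t-1)\eta\gamma I$. The error relative to $\sigma I$ is therefore at least
\[
\gamma\, \tr(A) \left( \sigma - \frac{\eta\gamma T}{2} \right) \ge \frac{\gamma\sigma\, \tr(A)}{2} = \frac{\sigma\rho\,\Gamma(A)}{2\sqrt{T}} ~.
\]

Suppose that $\eta \ge \eta^\star$. Put $\ell_i(y) = \rho |y_1|$, with subgradient $\rho\, \mathrm{sign}(y_1) e_1$ and $\mathrm{sign}(0)=1$. The minimum of $L$ is zero. The first row of $W_t$ is $\eta\rho\, w_t^\top$, where $w_{t+1} = w_t - \mathrm{sign}(w_t^\top x) A^{-1}x$ does not depend on $\eta$. The quantity $V_t = w_t^\top A w_t$ satisfies $V_{t+1} = V_t - 2|w_t^\top x| + x^\top A^{-1} x$. Hence
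\[
\bE \Big[ \frac1T \sum_{t=1}^T L(W_t) \Big] = \frac{\eta\rho^2}{2} \left( \tr(A^{-1}C) - \frac{\bE V_{T+1}}{T} \right) ~.
\]
Since $C \succ 0$, the function $w \mapsto \frac1m \sum_i |w^\top x_i|$ is a norm. So there are positive $\gamma_1,\gamma_2,\gamma_3$, depending only on $A$ and the data, with
\[
\bE[V_{t+1}^2 \mid w_t] \le V_t^2 - \gamma_1 V_t^{3/2} + \gamma_2 (V_t+1) \le V_t^2 + \gamma_3 ~.
\]
Thus $\bE V_{T+1} \le \sqrt{\gamma_3 T}$, and for large $T$ the error is at least $\eta^\star \rho^2 \tr(A^{-1}C)/3 = \sigma\rho\,\Gamma(A)/(3\sqrt{T})$.
\end{proof}

\begin{proof} \textbf{(of \lemref{lem:net})}
We use Warren's theorem \cite{warren,GJ} in the following form: $M$ real polynomials of degree at most $D$ in $v$ variables, with $D \ge 1$, realize at most $(8eDM)^v$ sign patterns in $\{-,0,+\}^M$. The cited bound is $(8eDM/v)^v$ for $M \ge v$, and for $M<v$ the trivial bound $3^M$ suffices.

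Consider one of the $J$ sets in the description of $\cF$. If $A \in \cF$, $A^{-1} = P(\theta)/q(\theta)$ and $\tau = \tau(A)$, then
\[
Y(A) = (N\tau P + qI)(\tau P + NqI)^{-1} ~.
\]
By Cramer's rule, $Y(A)_{ij} = p_{ij}(\theta,\tau)/p_0(\theta,\tau)$, where $p_0 = \det(\tau P + NqI)$ is nonzero at this point and all these polynomials have degree at most $n(\Delta+1) \le 2n\Delta$. For a real number $z$, the sign of $Y(A)_{ij}-z$ is the sign of $p_0 \cdot (p_{ij} - z p_0)$, a polynomial of degree at most $4n\Delta$ in $d+1$ variables.

Let $z$ range over the multiples of $n^{-8}$ in $[-N,N]$, and let $i,j$ range over all indices. This gives at most $3n^{16}$ polynomials. Since $96e \le n^3$, they realize at most
\[
(96e\, n^{17} \Delta)^{d+1} \le (n\Delta)^{20(d+1)}
\]
sign patterns. For each of the $J$ sets and each pattern that arises from some $A \in \cF$, put one such matrix $Y(A)$ into $\cN$. Then $|\cN| \le e^{20h}$.

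The entries of $Y(A)$ lie in $(-N,N)$. So two matrices $Y,Y'$ with the same pattern differ by at most $n^{-8}$ in each entry, and $\snorm{Y-Y'} \le n^{-7} = 1/(nN)$. Both are $\succeq I/N$. Therefore $Y \preceq (1+1/n)Y'$ and $Y' \preceq (1+1/n)Y$.
\end{proof}

\begin{proof} \textbf{(of \lemref{lem:small})}
The Furstenberg--Tzkoni identity \cite{FT} states that if $Y \succ 0$ and $Q$ is a uniformly random $n \times j$ matrix with orthonormal columns, then
\[
\bE \det(Q^\top Y Q)^{-n/2} = \det(Y)^{-j/2} ~.
\]
Equivalently, the matrix angular central Gaussian density \cite{chikuse} integrates to one. Fix $\mathcal{I} \subseteq \{1,\ldots,n\}$ and let $Q$ have columns $u_i$, $i \in \mathcal{I}$. Hadamard's inequality gives $\prod_{i \in \mathcal{I}} u_i^\top Y u_i \ge \det(Q^\top Y Q)$, so
\[
\bE \prod_{i \in \mathcal{I}} (u_i^\top Y u_i)^{-n/2} \le 1 ~.
\]
Finally, $e^{nS(Y)/2}$ is the largest of these $2^n$ products, and is at most their sum.
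\end{proof}

\begin{proof} \textbf{(of \thmref{thm:lower})}
We need two properties of the clipping. The first is
\begin{equation} \label{eqn:clip}
-\log \phi(e^{-z}) \ge \tfrac12 \min\{z, \log n\} \qquad \text{for all } z \ge 0 ~.
\end{equation}
Indeed, the left side is increasing and vanishes at $z=0$. With $x = e^{-z}$, its derivative is $\frac{Nx}{Nx+1} - \frac{x}{x+N}$, which is at least $\frac12$ for $1/n \le x \le 1$. The second is
\begin{equation} \label{eqn:trace}
\tr(A) \ge n\, \tau(A) ~.
\end{equation}
To see this, write $\tau = \tau(A)$ and note that $Y(A)^{-1} = \phi(A/\tau)$ has determinant one. By the AM-GM inequality and concavity, $1 \le \frac1n \tr\, \phi(A/\tau) \le \phi\big(\tr(A)/(n\tau)\big)$. Since $\phi$ is increasing and $\phi(1)=1$, \eqref{eqn:trace} follows.

Let $\cN$ be given by \lemref{lem:net}, and put $K = 42h/n+4$. By \lemref{lem:small} and Markov's inequality, $S(Y') \le K$ and $S(Y'^{-1}) \le K$ hold for all $Y' \in \cN$, except with probability at most
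\[
2\, e^{20h}\, 2^n e^{-nK/2} = 2^{n+1} e^{-h-2n} \le e^{-h-n} ~.
\]
Assume that they hold, and fix $A \in \cF$. Write $\tau = \tau(A)$ and $Y = Y(A)$. Replacing $Y$ by its approximation in $\cN$ changes each of the $n$ terms of $S$ by at most $1/n$, and the same is true for $Y^{-1}$. Therefore $S(Y) \le K+1$ and $S(Y^{-1}) \le K+1$.

By the Cauchy--Schwarz inequality, the interval $[1/(u_i^\top A^{-1}u_i),~ u_i^\top A u_i]$ is nonempty. Define $\xi_i$ by letting $\tau e^{\xi_i}$ be the point of this interval nearest to $\tau$. If $\xi_i>0$, this point is the left endpoint, and Jensen's inequality gives
\[
u_i^\top Y u_i = u_i^\top \phi(\tau A^{-1}) u_i \le \phi(\tau\, u_i^\top A^{-1} u_i) = \phi(e^{-|\xi_i|}) ~.
\]
If $\xi_i<0$, it is the right endpoint, and in the same way
\[
u_i^\top Y^{-1} u_i = u_i^\top \phi(A/\tau) u_i \le \phi(u_i^\top A u_i/\tau) = \phi(e^{-|\xi_i|}) ~.
\]
Applying \eqref{eqn:clip} and summing over $i$, we get
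\[
\gr(\xi) \log n \le 2\big( S(Y) + S(Y^{-1}) \big) \le 4(K+1) = 168\,h/n + 20 ~.
\]

For the last claim, work in the basis $u_1,\ldots,u_n$. The matrix $D A_{\tau,\xi} D$ is diagonal and nonnegative, and its entries are at most the diagonal entries of $DAD$. A unitarily invariant norm does not increase when the off-diagonal entries are deleted, and it is monotone on positive semidefinite matrices \cite{bhatia}. So $\|DA_{\tau,\xi}D\|' \le \|DAD\|'$. The same argument gives $\|EA_{\tau,\xi}^{-1}E\|'' \le \|EA^{-1}E\|''$.
\end{proof}

\begin{proof} \textbf{(of \lemref{lem:integer})}
Let $w = \lfloor \log_8 n \rfloor \ge 1$, and split the $r$ inputs into $\lceil r/w \rceil$ blocks of length at most $w$. There are at most $2^w \binom{2w}{w} \le 8^w \le n$ integer vectors $z$ of length $w$ with $\|z\|_1 \le w$. For each block $y$ of the input, compute $\inner{z,y}$ for all these $z$, in order of increasing $\|z\|_1$. Each value takes one gate.

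If the part of a row of $Z$ in some block has $\ell_1$-norm $a$, then it is a sum of at most $1+a/w$ tabulated vectors. Adding up the corresponding table entries computes all the outputs. The total number of gates is at most
\[
2n \lceil r/w \rceil + \frac1w \sum_{i,j} |Z_{ij}| = O(n + nr/\log n) ~.
\]
For $Z^\top$, reverse all the wires. An entry of the computed matrix is the sum, over paths, of the products of the coefficients, so the reversed network computes the transpose. It can be implemented with a constant number of gates per wire, input and output, which gives the same bound.
\end{proof}

\begin{proof} \textbf{(of \thmref{thm:upper})}
\emph{Rounding.} Let $V$ be $n \times j$ with orthonormal columns. Round the entries of $c_1\sqrt{n}\,V$ independently and without bias. The errors are independent, centered and at most one in absolute value. Since $j \le n$, the error matrix has expected spectral norm at most $c_0\sqrt{n}$ for an absolute constant $c_0$ \cite[Theorem 4.4.5]{vershynin}. With $c_1 = 400c_0$, the requirement $\snorm{\tilde{V}-V} \le 1/200$ is thus met with probability at least $1/2$. Each column of $V$ has $\ell_1$-norm at most $\sqrt{n}$, so every rounding satisfies
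\begin{equation} \label{eqn:l1}
\sum_{a,b} |Z_{ab}| \le (c_1+1)\, nj ~.
\end{equation}

\emph{Progress.} For an invertible matrix $X$ with singular values $s_1(X) \ge \dots \ge s_n(X)$, put $\nu(X) = \sum_i |\log s_i(X)|$. We have $\sum_i \log_+ s_i(X) = \max_{l \ge 0} \sum_{i \le l} \log s_i(X)$. Horn's inequality \cite{bhatia} states that $\prod_{i \le l} s_i(XX') \le \prod_{i \le l} s_i(X) s_i(X')$, so this sum is subadditive under products. Applying this also to the inverses gives
\[
\nu(XX') \le \nu(X) + \nu(X') ~.
\]
Consider an iteration in which $V$ has $j$ columns, and call $j$ its width. Put $F_\star = I + V\Sigma V^\top$ and $F = I + \tilde{V}\Sigma\tilde{V}^\top$. Multiplying $X$ by $F_\star$ moves the logarithm of each selected singular value a distance $\epsilon/2$ toward zero, without crossing it, and leaves the other singular values unchanged. Hence $\nu(XF_\star) = \nu(X) - j\epsilon/2$.

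Write $F_\star^{-1}F = I+H$. Then $H$ has rank at most $2j$. Since $\snorm{\Sigma} \le \epsilon$ and $\snorm{F_\star^{-1}} \le 2$,
\[
\snorm{H} \le 2\epsilon \left( \frac{2}{200} + \frac{1}{200^2} \right) \le 0.03\,\epsilon ~.
\]
In particular $F$ is invertible. The matrix $(I+H)^\top(I+H) - I = H^\top(I+H) + H$ has rank at most $4j$. So at most $4j$ singular values of $I+H$ differ from one, and the logarithm of each is at most $2\snorm{H}$ in absolute value. Thus $\nu(I+H) \le j\epsilon/4$, and
\[
\nu(XF) \le \nu(XF_\star) + \nu(I+H) \le \nu(X) - j\epsilon/4 ~.
\]
Before the loop, $\nu(X) = \frac12 \sum_{i:\,|\xi_i|<\log n} |\xi_i| \le \frac12 \gr(\xi) \log n$. Therefore the loop terminates, and the sum $r$ of all the widths satisfies
\begin{equation} \label{eqn:width}
r \le 2\,\gr(\xi) \log n/\epsilon ~.
\end{equation}

\emph{Accuracy and rank.} At termination the eigenvalues of $XX^\top = A_{\tau,\xi}^{1/2} \tilde{A}^{-1} A_{\tau,\xi}^{1/2}$ lie in $[e^{-\epsilon},e^{\epsilon}]$, which is the claimed approximation. The initial factor uses $k_0 \le \gr(\xi)$ vectors $u_i$. Let $Q$ be an orthonormal basis of the span of these vectors and of the columns of all the matrices $Z$. Each factor of $P$ is symmetric, preserves this span, and is the identity on its orthogonal complement. So $\tilde{A}$ has the form of \eqref{eqn:sketched} with $a=\tau$ and rank at most $k_0 + r \le 3\,\gr(\xi)\log n/\epsilon$.

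\emph{Size.} The initial factor takes $O(n + nk_0)$ gates. Call a later factor wide if its width is at least $\log n$, and narrow otherwise. By \eqref{eqn:l1} and \lemref{lem:integer}, a wide factor of width $j$ takes $O(nj/\log n)$ gates.

Cut each maximal run of narrow factors into consecutive batches of total width less than $2\log n$, so that every batch except possibly the last in its run has total width at least $\log n$. There are at most $r/\log n$ wide factors, and hence at most $1+2r/\log n$ batches. The product of the factors in a batch equals $I + \bar{Z} M \bar{Z}^\top$, where $\bar{Z}$ is the concatenation of their integer matrices and $M$ is a real square matrix of order less than $2\log n$. By \lemref{lem:integer}, a batch takes $O(n + \log^2 n) = O(n)$ gates.

Altogether $P$ takes $O(n + nk_0 + nr/\log n)$ gates. The same holds for $P^\top$, which is the product in reverse order. \eqref{eqn:width} now gives the bound on the size.
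\end{proof}

\begin{proof} \textbf{(of \thmref{thm:main})}
Apply \thmref{thm:lower} to the families $\cF_1,\ldots,\cF_n$ of \eqref{eqn:Fk}. The total failure probability is at most $n e^{-n-h_1} \le e^{-n}$. Every conditioner lies in $\cF_n$, so larger $k$ are covered too. Outside the failure event, each $A$ of size at most $nk$ has a rescaling $A_{\tau,\xi}$ as in \thmref{thm:lower}, with $\gr(\xi) \le ck$.

Run \algref{alg:integer} on this rescaling with parameter $\epsilon/3$. \thmref{thm:upper} gives the bounds on rank and size. By the monotonicity of the two norms,
\[
\Psi(\tilde{A}) \le e^{2\epsilon/3}\, \Psi(A_{\tau,\xi}) \le (1+\epsilon)\, \Psi(A) ~. \qedhere
\]
\end{proof}

\begin{proof} \textbf{(of \thmref{thm:sgd})}
Take $\xi \ge 0$ with $\gr(\xi) \le k$, and put $\cT = \sum_i \lambda_i e^{-\xi_i}$ and $\tau = \sqrt{\cT/n}$. Let $a_i$ be the point of $[\tau, \tau e^{\xi_i}]$ nearest to $\sqrt{\lambda_i}$. Then $a_i \le \sqrt{\lambda_i}+\tau$ and $\lambda_i/a_i \le \sqrt{\lambda_i} + \lambda_i e^{-\xi_i}/\tau$. By the AM-GM inequality, $A' = \sum_i a_i u_i u_i^\top$ satisfies
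\[
\Gamma(A') \le \frac12 \sum_i \left( a_i + \frac{\lambda_i}{a_i} \right) \le \tr(C^{1/2}) + \frac{n\tau + \cT/\tau}{2} = \tr(C^{1/2}) + \sqrt{n\cT} ~.
\]
Also $A' = A_{\tau,\xi'}$ with $0 \le \xi' \le \xi$. So \thmref{thm:upper} with $\epsilon = 1/2$ gives $\tilde{A}$ of size at most $cnk$ with $\Gamma(\tilde{A}) \le e^{1/2}\,\Gamma(A')$. As $e^{1/2}<2$, taking $\cT$ close enough to $\cT_k$ proves the upper bound.

For the lower bound, the Cauchy--Schwarz inequality gives $\tr(C^{1/2}) = \tr(A^{1/2} \cdot A^{-1/2}C^{1/2}) \le \Gamma(A)$ for every $A$. On the event from the proof of \thmref{thm:main}, we also have
\[
\Gamma(A)^2 = \tr(A) \sum_i \lambda_i\, u_i^\top A^{-1} u_i \ge n\tau \sum_i \frac{\lambda_i}{\tau e^{\xi_i}} \ge n \sum_i \lambda_i e^{-|\xi_i|} \ge n\, \cT_{ck} ~. \qedhere
\]
\end{proof}

\begin{proof} \textbf{(of \thmref{thm:cond})}
Let $\mu$ attain $r_\kappa$, and choose $\xi_i = \pm d_i(\mu)$ so that $\lambda_i e^{-\xi_i} \in [\mu,\kappa\mu]$. Then $\gr(\xi) = r_\kappa$ and $\cond(A_{1,\xi}^{-1}C) \le \kappa$. \thmref{thm:upper} with $\epsilon = 1/3$ proves the upper bound, since $e^{2/3} \le 2$.

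Conversely, work on the event from the proof of \thmref{thm:main}. Let $\cond(A^{-1}C) \le \kappa$ and $k = \max\{1,\lceil \size(A)/n \rceil\}$. We obtain $\xi$ with $\gr(\xi) \le ck$ and $\cond(A_{\tau,\xi}^{-1}C) \le \kappa$. So all the numbers $\lambda_i e^{-\xi_i}$ lie in some interval $[\mu,\kappa\mu]$, and therefore $d_i(\mu) \le |\xi_i|$ for all $i$. Hence $r_\kappa \le ck \le c\,(1+\size(A)/n)$.
\end{proof}

\begin{proof} \textbf{(of \thmref{thm:smooth})}
Let $C_0 = \sum_i \lambda_i^0 u_i^0 (u_i^0)^\top$ be an eigendecomposition, with the eigenvalues in decreasing order, and put $v_i = R u_i^0$. Then $C = \sum_i \lambda_i^0 v_i v_i^\top$. The $v_i$ are independent Gaussian vectors with covariance $\delta^2 I/n$, so their densities are at most $(n/(2\pi\delta^2))^{n/2}$.

If $Y \succ 0$ has determinant one, the ellipsoid $\{v : v^\top Y v \le a\}$ has volume at most $(2\pi e a/n)^{n/2}$. Thus $\Pr[v_i^\top Y v_i \le a] \le (ea/\delta^2)^{n/2}$. It follows that
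\[
\zeta_i(Y) = \log_+ \frac{\delta^2}{e\, v_i^\top Y v_i}
\]
satisfies $\Pr[\zeta_i(Y) > z] \le e^{-nz/2}$ for $z \ge 0$, and hence $\bE\, e^{n\zeta_i(Y)/4} \le 2$. By independence, $\Pr[\sum_i \zeta_i(Y) > K] \le 2^n e^{-nK/4}$.

Take $K = 84h_k/n+8$, and apply a union bound over the net of $\cF_k$ from \lemref{lem:net}. The failure probability is at most $e^{-n-h_k}$. In addition, $\Pr[\snorm{G} > 2\sqrt{n}+z] \le e^{-z^2/2}$ \cite{DS}, so $\snorm{R} \le 5$ except with probability $e^{-2n}$. Summing over $k \le n$, we conclude that with probability at least $1-e^{-n}$ we have $\snorm{R} \le 5$ and, for every $k$ and every $A$ of size at most $nk$,
\[
\sum_i \zeta_i(Y(A)) \le ck \log n ~.
\]

Fix such an $A$, and write $\tau = \tau(A)$ and $\zeta_i = \zeta_i(Y(A))$. Since $\phi(x) \le x + 1/N$ and $\|v_i\| \le 5$,
\[
\tau\, v_i^\top A^{-1} v_i \ge v_i^\top Y(A) v_i - 25n^{-6} \ge \delta^2 e^{-1-\zeta_i} - 25 n^{-6} ~.
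\]
If $\zeta_i \le \log n$, then $\delta^2 e^{-1-\zeta_i} \ge n^{-3}/e \ge 50n^{-6}$, so the right side is at least $\frac12\delta^2 e^{-1-\zeta_i}$. By \eqref{eqn:trace},
\[
\Gamma(A)^2 \ge n\tau \sum_i \lambda_i^0\, v_i^\top A^{-1} v_i \ge \frac{\delta^2 n}{2e} \sum_{i:\, \zeta_i \le \log n} \lambda_i^0 e^{-\zeta_i} ~.
\]
The eigenvalues of $C$ satisfy $\lambda_i \le \snorm{R}^2 \lambda_i^0 \le 25\lambda_i^0$. Moreover, $\gr(\zeta) \le ck$, and sending the entries of $\zeta$ that exceed $\log n$ to infinity does not change its graded rank. The last sum is therefore at least $\cT_{ck}/25$. Since $50e \le 144$, this gives $\Gamma(A) \ge \frac{\delta}{12}\sqrt{n\cT_{ck}}$.

The bound $\Gamma(A) \ge \tr(C^{1/2})$ holds for every $A$. Finally, the upper bound in \thmref{thm:sgd}, applied with $\lceil ck \rceil$, gives $\Gamma(\tilde{A}) \le 2(1+12/\delta)\,\Gamma(A) \le (26/\delta)\,\Gamma(A)$.
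\end{proof}

\begin{proof} \textbf{(of \thmref{thm:bits})}
For the first part, choose $\xi$ as in the proof of \thmref{thm:cond}, with $\mu$ attaining $\beta_\kappa$. Run \algref{alg:integer} with $\tau=1$ and $\epsilon=1/3$, but start from $P=I$. Initially $\nu(X) = \beta_\kappa/2$, so the progress argument in the proof of \thmref{thm:upper} bounds the total width by $6\beta_\kappa$. The output has condition number at most $2\kappa$ relative to $C$. It is determined by the widths, the integer matrices $Z$ and the signs of the entries of the matrices $\Sigma$. By \eqref{eqn:l1}, writing all these integers in unary takes $O(n(1+\beta_\kappa))$ bits.

For the second part, no clipping is needed. For each $A$ in the list put $\tau = \det(A)^{1/n}$ and $Y = \tau A^{-1}$. By \lemref{lem:small}, except with probability $2^{b+1} 2^n e^{-b-2n} \le e^{-n}$, both $S(Y)$ and $S(Y^{-1})$ are at most $2b/n+4$ for the whole list. Define $\xi$ from $\tau$ as in the proof of \thmref{thm:lower}. Then $\cond(A_{\tau,\xi}^{-1}C) \le \cond(A^{-1}C)$ and
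\[
\sum_i |\xi_i| = S(Y) + S(Y^{-1}) \le 4b/n+8 < \beta_\kappa ~.
\]
As in the proof of \thmref{thm:cond}, $\cond(A^{-1}C) \le \kappa$ would imply $\beta_\kappa \le \sum_i |\xi_i|$, a contradiction.

For the third part, we claim that if $f$ has quality $\kappa$ for both $A$ and $C$, then $\cond(A^{-1}C) \le 16\kappa^2$. The defining inequality is unchanged by scaling the matrix, and by the substitution $(g,y,C) \mapsto (M^\top g, M^{-1}y, M^\top CM)$ for invertible $M$. So we may assume that $A=I$ and that $C$ is diagonal, with largest entry $C_{11} = \Lambda$ and smallest entry $C_{nn}=1$. Take $g = \Lambda^{1/4}e_1 + e_n$, and rescale $y = f(g)$ so that $\inner{g,y}=1$. Since $g^\top C^{-1}g \ge 1$, the inequality for $C$ gives $\Lambda y_1^2 \le \kappa$. Since $\|g\|^2 \ge \Lambda^{1/2}$, the inequality for $A$ gives $\Lambda^{1/2}y_n^2 \le \kappa$. Hence
\[
1 = \Lambda^{1/4} y_1 + y_n \le 2\sqrt{\kappa}\, \Lambda^{-1/4} ~,
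\]
which proves the claim. Now, before the eigenvectors are drawn, replace each map in the list by one positive definite matrix for which it has quality $\kappa$, and discard the map if there is no such matrix. If some map has quality $\kappa$ for $C$, then its matrix has condition number at most $16\kappa^2$ relative to $C$. The second part, applied with $16\kappa^2$, completes the proof.
\end{proof}

\end{document}
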